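# Minimax-Optimal Algorithm for Adversarial Linear CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic linear constrained Markov decision processes (CMDPs) with unknown transitions, in which an adaptive adversary chooses the loss and the constraint of each episode and reveals them afterwards. Yu, Wei and Lee (2026) bounded regret and constraint violation by $\widetilde O(\sqrt{d^3H^4K}+\sqrt{dH^5K}+d^3H^4)$. They left open the optimal dependence on the dimension $d$ and the horizon $H$, which was unknown even without constraints.

We give a polynomial-time algorithm whose regret and violation are $\widetilde O(\sqrt{dH^3K\log|\mathcal A|})$ once the number of episodes $K$ exceeds a polynomial in $d$, $H$ and $\log|\mathcal A|$. For large action sets the bound becomes $\widetilde O(d\sqrt{H^3K})$. The two rates match the known regret lower bounds for two actions and for exponentially many actions, respectively. Slater's condition is not needed. The main idea is to choose, inside the least-squares confidence ellipsoid, an estimate whose errors cancel across episodes. A second algorithm bounds regret and hard constraint violation by $\widetilde O(dH^2\sqrt K+d^2H^4)$ for every $K$.

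## 1 Introduction

In a CMDP, an agent minimizes an expected loss while keeping an expected cost within a budget. Linear function approximation (Jin et al., 2020) makes this problem tractable for large state spaces. Adversarial losses and constraints allow the task to change arbitrarily between episodes.

Yu, Bae and Lee (2026) obtained a $K^{3/4}$ rate for linear CMDPs with adversarial losses and stochastic constraints. Yu, Wei and Lee (2026) reached $\sqrt K$, allowed adversarial constraints, and removed Slater's condition. Their dependence on $d$ and $H$ is that of the best unconstrained bound, due to Cassel and Rosenberg (2024). They point out that the rate $d\sqrt{H^3K}$, known for fixed losses (He et al., 2023), has not been attained with adversarial losses.

We attain this rate, and we improve on it by a factor $\sqrt d$ when $\log|\mathcal A|$ is treated as a logarithmic factor, as it is in their theorem.

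**Main Contributions.**

- Algorithm 1 has regret and violation $\widetilde O(\sqrt{dH^3K})$ after a polynomial burn-in (Theorem 1). This improves the leading term of Yu, Wei and Lee by at least $d\sqrt H$ and is optimal up to logarithms. We know of no earlier $\sqrt d$ bound for general linear MDPs, even with a fixed loss and no constraint.
- We introduce calibrated value estimates, which are optimistic in their sum over episodes. They permit a variance-aware bonus although the variances change adversarially.
- Algorithm 2 improves the hard violation bound by at least $\sqrt d$ for every $K$ (Theorem 9). We do not claim that this bound is optimal.

**Table 1.** Leading terms, without factors polylogarithmic in $d,H,K,|\mathcal A|$.

| Result | Setting | Regret | Violation | Hard violation |
|---|---|---|---|---|
| He et al. (2023) | fixed loss | $d\sqrt{H^3K}$ | – | – |
| Cassel and Rosenberg (2024) | adv. loss | $\sqrt{d^3H^4K}+\sqrt{dH^5K}$ | – | – |
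| Yu, Wei and Lee (2026) | adv. CMDP | $\sqrt{d^3H^4K}+\sqrt{dH^5K}$ | as regret | as regret |
| **Algorithm 1** | adv. CMDP | $\sqrt{dH^3K}$ | $\sqrt{dH^3K}$ | $\sqrt{d^3H^4K}$ |
| **Algorithm 2** | adv. CMDP | $dH^2\sqrt K$ | $dH^2\sqrt K$ | $dH^2\sqrt K$ |
| Lower bound (Domingues et al., 2021) | fixed loss | $\sqrt{dH^3K}$ | – | – |

## 2 Problem Setting

**Notation.** We write $[n]=\{1,\dots,n\}$, $[z]_+=\max\{z,0\}$ and $\|x\|_A^2=x^\top Ax$. The symbol $O$ hides absolute constants. The symbol $\widetilde O$ also hides factors polylogarithmic in $d,H,K,|\mathcal A|,1/\delta$.

**Adversarial CMDPs.** The state space $\mathcal S$ and action space $\mathcal A$ are finite. Each of the $K$ episodes starts at $s_1$ and lasts $H$ steps, with unknown kernels $P_h$.

In episode $k$, the agent picks a Markov policy $\pi^k$ and the adversary picks $f_h^k,g_h^k:\mathcal S\times\mathcal A\to[0,1]$. Both may use all earlier episodes. The agent then observes a trajectory $(s_h^k,a_h^k)_h$ of $\pi^k$ and the functions $f^k,g^k$.

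Let $V_\ell^\pi=\mathbb E_\pi\sum_h\ell_h(s_h,a_h)$ and fix a budget $b\in[0,H]$. We assume that some policy satisfies $V_{g^k}^\pi\le b$ for all $k$. Let $\pi^\star$ minimize $\sum_kV_{f^k}^\pi$ among such policies, and define

$$\operatorname{Regret}(K)=\sum_k\big(V_{f^k}^{\pi^k}-V_{f^k}^{\pi^\star}\big),\qquad \operatorname{Violation}(K)=\sum_k\big(V_{g^k}^{\pi^k}-b\big),$$

$$\operatorname{Violation_{Hard}}(K)=\sum_k\big[V_{g^k}^{\pi^k}-b\big]_+.$$

**Linear CMDPs.** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$,

$$P_h(s'|s,a)=\phi(s,a)^\top\mu_h(s'),\qquad f_h^k=\phi^\top\theta_{f,h}^k,\qquad g_h^k=\phi^\top\theta_{g,h}^k.$$

The vectors $\theta_{f,h}^k,\theta_{g,h}^k$ are revealed after episode $k$. As in Yu, Wei and Lee (2026), $\|\phi\|\le1$, and the vectors $\theta_{f,h}^k$, $\theta_{g,h}^k$ and $\sum_{s'}|\mu_h(s')|$ have norm at most $\sqrt d$, with absolute values taken entrywise.

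We write $\mu_hF=\sum_{s'}\mu_h(s')F(s')$ and often identify $(s,a)$ with $x=\phi(s,a)$.

## 3 Difficulty and Our Approach

The algorithms of Cassel and Rosenberg and of Yu, Wei and Lee subtract a bonus that dominates the regression error in every episode. The regression target depends on the data, so the confidence radius is of order $dH$. The resulting regret is $\sqrt{d^3H^4K}$.

For a fixed loss, one can do better because the value estimates converge to a fixed function. With adversarial losses they need not converge. Variance weights chosen in one episode may also be wrong for the next.

However, regret depends only on sums of regression errors. We need to control their sum at each fixed state-action pair and their sum under the policies played.

The temporal-difference (TD) error of episode $k$ gives a noisy measurement of that episode's regression error. The value function is determined before the trajectory is drawn, so the noise in this measurement needs no covering argument. Adding the measurement to the $Q$-function would pass its noise to earlier layers. Instead, we use past measurements to select a point of the confidence ellipsoid.

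The selection rule is a form of defensive forecasting (Vovk, Takemura and Shafer, 2005). A family of tests bets that particular sums of errors are large, and their combined bet is a vector $z$. We choose the point of the ellipsoid that minimizes $z^\top w$. The true parameter also lies in the ellipsoid, so the combined bet cannot profit from our error.

Only $\operatorname{poly}(K)|\mathcal A|$ tests are needed. The covering number then affects only the burn-in.

## 4 Algorithm

### 4.1 Description of Algorithm 1

Let $C_0,C_1,C_2$ be sufficiently large absolute constants, chosen in this order. Set

$$\iota=10\log\frac{2dHK|\mathcal A|}{\delta},\quad \beta_0=C_0d\sqrt\iota,\quad \beta=2H\beta_0,\quad \beta_1=100\beta\sqrt\iota,\quad n_e=2+d\log_2K,$$

$$\eta=\min\Big\{\frac1{8H},\sqrt{\frac{n_e\iota}{HK}}\Big\},\quad r_\star=\beta_1\sqrt{\frac{d\iota}{HK}},\quad \epsilon=2\beta r_\star,\quad \rho=\frac{25\beta^2Kr_\star^2}{H},$$

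$$W=\lceil\rho\beta_0^2\rceil,\quad k_0=\lceil2K\epsilon\rceil+1,\quad R=C_2\sqrt{dH^3K\iota\log K}.$$

Algorithm 1 consists of a primal learner for unconstrained losses and an outer dual loop.

**Primal Learner.** The learner receives adaptively chosen losses $\ell_h^k=\phi^\top\theta_h^k\in[0,1]$ with $\|\theta_h^k\|\le\sqrt d$. It sometimes plays *idle* episodes. These are not counted by its index $k$, their losses are ignored, and their trajectories are used only in step 4.

Put $\phi_h^k=\phi(s_h^k,a_h^k)$, $V_{H+1}^k=0$, and

$$\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau\phi_h^{\tau\top},\qquad \hat\mu_h^kF=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau F(s_{h+1}^\tau).$$

For $k=1,2,\dots$, the learner performs the following steps.

1. Layer $h$ starts a new *epoch* if $k\in\{1,k_0\}$ or if $\det\Lambda_h^k$ has at least doubled since its current epoch began. In that case, reset $\pi_h^k$ to uniform, and obtain $\bar\Lambda_h$ by rounding the entries of $\Lambda_h^k+(k/K)I$ to the nearest multiples of $1/(dK)$. If any layer was reset, play $\pi^k$ for $W$ idle episodes.

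2. Play $\pi^k$ and observe $\ell^k$. Perform steps 3–7 for $h=H,\dots,1$. We omit the indices $k,h$ when they are clear and write $V'=V_{h+1}^k$.

3. Define the width $r(x)=3\|x\|_{\bar\Lambda^{-1}}$ and the unknown region $U=\{x:\beta_1r(x)>1\}$. The well-covered region is $G=\{x\in\mathbb R^d:r(x)\le r_\star\}$ if $k\ge k_0$, and $G=\emptyset$ otherwise. Set
$$\tilde w=\theta+\hat\mu V',\qquad \sigma^2(x)=H+\big[x^\top\hat\mu(V'^2)-(x^\top\hat\mu V')^2\big]_+.$$

4. Let $\hat{\mathbb E}$ average over the layer-$h$ features of the $W$ trajectories preceding episode $k$, called its *window*. Set
$$\hat\psi=\hat{\mathbb E}[1_Gx],\qquad \hat\Sigma=\hat{\mathbb E}[1_Gxx^\top/\sigma^2],\qquad \Omega=\frac{\Lambda}{25\beta^2k},$$
$$N^k=1\{k\ge k_0\}(\hat\Sigma+\Omega)^{-1},\qquad M^k=\sum_{j\le k}N^j,\qquad \Psi^k(x)=10\sqrt{\iota\big(K+\|x\|_{M^k}^2\big)}.$$

5. For each test $i$ defined below, put $\omega_i^k=\sum_{j\le k}\|x_i^j\|_{N^j}^2$. Set
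$$p_i=\exp\Big(\lambda_i\sum_{j<k}x_i^{j\top}\xi^j-3\lambda_i^2\omega_i^k\Big),\quad z=\sum_ip_i\lambda_ix_i^k,\quad \hat w=\tilde w-\beta\frac{\Lambda^{-1}z}{\|z\|_{\Lambda^{-1}}},$$
with $\hat w=\tilde w$ if $z=0$.

6. With $B=\Psi^k-\Psi^{k-1}$, define
$$Q(x)=\begin{cases}-2(H-h+1),&x\in U,\\ x^\top\hat w-B(x),&x\in G,\\ x^\top\hat w-\beta_1r(x),&\text{otherwise},\end{cases}$$
$$V(s)=-\frac1\eta\log\sum_a\pi_h^k(a|s)e^{-\eta Q(s,a)},\qquad \pi_h^{k+1}(a|s)=\pi_h^k(a|s)e^{-\eta(Q(s,a)-V(s))}.$$

7. Compute the TD error and the associated measurement:
$$D=\phi_h^{k\top}(\hat w-\theta)-V'(s_{h+1}^k),\qquad \xi^k=1_G(\phi_h^k)\,N^k\phi_h^k\,D/\sigma^2(\phi_h^k).$$

**Tests (Step 5).** A test of layer $h$ pairs a rate $\lambda\in\{2^{-m}\sqrt{\iota/K}:m=0,\dots,\lceil\log_2K\rceil\}$ with one of the following sequences.

- *State tests*, indexed by $1\le\tau<t\le K$ and $a\in\mathcal A$: $x^k=\phi(s_h^\tau,a)$ if $k\ge t$ and this vector lies in $G^t$, and $x^k=0$ otherwise.
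- The *on-policy test*: $x^k=-\hat\psi^k$.

**Dual Update.** Algorithm 1 runs phases $j=0,1,\dots$. Each phase starts a fresh primal learner, an accumulator $Z=0$, and a fresh copy of Hedge with three experts and rate $1/(H\sqrt K)$. In the dual loop, $k$ ranges over all episodes, including idle ones.

1. Play the primal learner's policy and observe $c_k=\sum_hg_h^k(s_h^k,a_h^k)-b$.
2. The experts propose $0$, $1$ and $I_k\in\{0,1\}$. Let $y_k$ be the Hedge average of the proposals. Then credit each expert with its proposal times $c_k$.
3. Give the primal learner the loss $(f^k+2^jy_kg^k)/(1+2^j)$.
4. Add $y_kc_k$ to $Z$, and end the phase if $Z\ge7R$.

The indicator $I_k$ is defined in Section 6. It does not use the trajectory of episode $k$ and matters only for hard violation.

Value functions are evaluated only at observed states. The algorithm therefore uses $\widetilde O(d^3HK+d^2|\mathcal A|HK^3)$ arithmetic operations, regardless of $|\mathcal S|$.

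### 4.2 Main Result of Algorithm 1

**Theorem 1.** *Let $\delta\in(0,1)$ and $K\ge C_1d^{20}H^9\iota^{16}$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\operatorname{Regret}(K)=O\Big(\sqrt{dH^3K\iota\log K}\Big),\qquad \operatorname{Violation}(K)=O\Big(\sqrt{dH^3K\iota\log^3K}\Big).$$

**Corollary 2.** *Each of the following bounds on regret and violation is attainable with probability at least $1-\delta$.*

1. *For every $K$, the bound $\widetilde O\big(\min\{\sqrt{dH^3K}+d^{11}H^{13/2},\ dH^2\sqrt K+d^2H^4\}\big)$.*
2. *For $K\ge d^{36}H^9\operatorname{polylog}(dHK/\delta)$, the bound $d\sqrt{H^3K}\operatorname{polylog}(dHK/\delta)$, with no dependence on $|\mathcal A|$.*

**Comparison.** The first bound of Corollary 2 improves the main theorem of Yu, Wei and Lee (2026) for every $K$, under the same assumptions.

For optimality, take $g^k=0$. Domingues et al. (2021) prove expected regret $\Omega(\sqrt{H^3|\mathcal S||\mathcal A|K})$ for tabular MDPs with a fixed known loss, when $H$ is at least a constant times $\log|\mathcal S|$ and $K\ge H|\mathcal S||\mathcal A|$. With two actions and one-hot features, this is $\Omega(\sqrt{dH^3K})$.

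The bound $\Omega(d\sqrt{H^3K})$ of Zhou, Gu and Szepesvári (2021) uses $2^{\Theta(d)}$ actions. It is consistent with Theorem 1 because $\iota\ge\log|\mathcal A|$, and it matches the second bound of Corollary 2.

## 5 Analysis of Algorithm 1

We first analyze one primal learner, extending its run to $K$ numbered episodes with zero losses if necessary. Proofs are in Appendix D.

Let $\mathbb E_k$ condition on everything before the trajectory of episode $k$, including $\ell^k$. Apart from $D$ and $\xi^k$, every quantity in steps 3–7 is determined by this information. Inside an expectation, a layer-$h$ function is evaluated at $(s_h,a_h)$. Define

$$w_h^k=\theta_h^k+\mu_hV_{h+1}^k,\qquad \Delta_h^k=\hat w_h^k-w_h^k,$$

$$e_h^k=Q_h^k-\ell_h^k-P_hV_{h+1}^k,\qquad \mathbb V_h^k=P_h(V_{h+1}^k)^2-(P_hV_{h+1}^k)^2.$$

Telescoping along a trajectory gives $V_1^k(s_1)-V_{\ell^k}^\pi=\sum_h\mathbb E_\pi[V_h^k-Q_h^k+e_h^k]$. Applying this to $\pi$ and to $\pi^k$ yields the key relation

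$$\sum_{k\le n}\big(V_{\ell^k}^{\pi^k}-V_{\ell^k}^\pi\big)=\underbrace{\sum_{k\le n,h}\big(\mathbb E_k[Q_h^k-V_h^k]+\mathbb E_\pi[V_h^k-Q_h^k]\big)}_{\text{(I)}}+\underbrace{\sum_{k\le n,h}\mathbb E_\pi[e_h^k]}_{\text{(II)}}+\underbrace{\sum_{k\le n,h}\mathbb E_k[-e_h^k]}_{\text{(III)}}.\tag{1}$$

The first ingredient states that the regression errors cancel along every test. Put $\delta'=\delta/(2K)$.

**Lemma 3 (Calibration).** *With probability at least $1-\delta'$, inequalities (4)–(6) of Appendix C hold and, for every layer, test $i$ and $n\le K$,*

$$\sum_{k\le n}x_i^{k\top}\Delta^k\le10\sqrt{\iota(K+\omega_i^n)}.$$

Call this the good event $\mathcal E_g$. The next three lemmas hold on $\mathcal E_g$, simultaneously for all $n\le K$ and all policies $\pi$.

**Lemma 4 (Variance and policy update).**

$$\sum_{k\le n,h}\mathbb E_k\mathbb V_h^k=O(H^2K+dH^3\beta_1^2\iota),\qquad \text{(I)}=O\big(\sqrt{n_eH^3K\iota}+dH^2\beta_1^2\iota\big).$$

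The tests cover only visited states. Regression at the preceding layer transfers their guarantee to the states reached by any comparator.

**Lemma 5 (Cumulative optimism).** $\text{(II)}\le11H\sqrt{K\iota}$.

The bonus $B$ is the increment of the allowance in Lemma 3. A log-determinant argument bounds its cost with no assumption on how the variances change between episodes.

**Lemma 6 (Cost of optimism).** $\text{(III)}=O(\sqrt{dH^3K\iota\log K})$.

Together with (1), these lemmas give the unconstrained guarantee.

**Proposition 7.** *With probability at least $1-\delta'$, the primal learner has regret at most $R$ against every policy on every prefix of at most $K$ episodes, including idle ones.*

The dual loop uses only this property.

**Lemma 8 (Dual update).** *Suppose the primal learner satisfies the conclusion of Proposition 7 with some $R\ge3H\sqrt{K\iota}$. With probability at least $1-\delta$, we have $\operatorname{Regret}(K)\le4R$ and there are at most $\log_2(2K)$ phases. On the same event, in each phase,*

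$$\sum_k\big(V_{g^k}^{\pi^k}-b\big)\le10R,\qquad \sum_kI_k\big(V_{g^k}^{\pi^k}-b\big)\le10R.$$

## 6 Extension to Hard Constraint Violation

To control hard violation, we use the indicator of estimated infeasibility introduced by Yu, Wei and Lee (2026). In a numbered episode, set $\tilde V_{H+1}=0$ and

$$\tilde V_h(s)=\sum_a\pi_h^k(a|s)\operatorname{clip}_{[0,H]}\big(\phi(s,a)^\top(\theta_{g,h}^k+\hat\mu_h^k\tilde V_{h+1})\big).$$

Let $I_k=1\{\tilde V_1(s_1)>b\}$. In idle episodes, let $I_k=0$.

The errors of $\tilde V_1$ enter the hard violation in absolute value, so the radius $\beta_0$ matters again. **Algorithm 2** reduces this radius. It switches calibration off and builds $\bar\Lambda_h$ from at most $4d$ observed features. A change of measure then allows $\beta_0=C_0\sqrt{d\iota}$. Appendix E gives the details.

**Theorem 9.** *Each of the following statements holds with probability at least $1-\delta$.*

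1. *Under the assumptions of Theorem 1, Algorithm 1 satisfies its conclusions together with $\operatorname{Violation_{Hard}}(K)=\widetilde O(\sqrt{d^3H^4K})$.*
2. *For every $K$, Algorithm 2 satisfies $\operatorname{Regret}(K),\operatorname{Violation_{Hard}}(K)=\widetilde O(dH^2\sqrt K+d^2H^4)$.*

## 7 Conclusion

For large $K$ and up to logarithmic factors, $\sqrt{dH^3K}$ is the optimal common bound on regret and constraint violation in adversarial linear CMDPs with full information. Two questions remain. The burn-in of Theorem 1 is a high-degree polynomial, and we do not know how far it can be reduced. The optimal rate for hard violation is also open.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
- A. Cassel, A. Rosenberg. Warm-up free policy optimization: Improved regret in linear Markov decision processes. arXiv:2407.03065, 2024.
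- O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. FOCS, 2021.
- J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- A. Kulkarni, K. Nguyen, W. Chang, Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
- M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- H. Liu, C.-Y. Wei, H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
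- H. Luo, C.-Y. Wei, C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. NeurIPS, 2021.
- O. Schlisselberg, A. Cohen, Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.
- U. Sherman, A. Cohen, T. Koren, Y. Mansour. Rate-optimal policy optimization for linear Markov decision processes. ICML, 2024.
- A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
- R. Wang, R. Salakhutdinov, L. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. NeurIPS, 2020.
- K. Yu, S. Bae, D. Lee. Primal-dual policy optimization for linear CMDPs with adversarial losses. arXiv:2605.11535, 2026.
- K. Yu, H. Wei, D. Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.
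- M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
- D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

## Appendix A. Related Work

**Tabular adversarial MDPs.** Li and Tsuchiya (2026) and Zhang (2026) attain near-minimax regret with unknown transitions. Li and Tsuchiya measure model error by TD errors and add it to the learner's loss, so that a coarse model suffices. This is the closest precedent for our use of TD errors.

Schlisselberg, Cohen and Mansour (2026) move the stability cost of exponential weights to the learner's own trajectories and bound it by the law of total variance. Lemma 4 obtains the same effect from the standard soft-min backup.

**Linear adversarial MDPs.** Fixing the truncation to keep the policy class small is due to Sherman et al. (2024) and Cassel and Rosenberg (2024). Bonuses that compensate for the variance of a one-trajectory estimator appear in Luo, Wei and Lee (2021). Our variance weights follow Zhou, Gu and Szepesvári (2021).

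Under bandit feedback, Liu, Wei and Zhou (2026) and Kulkarni et al. (2026) obtain efficient $\sqrt K$ bounds with larger powers of $d$ and $H$. The latter also use nearby episodes of a slowly changing policy for covariance estimation.

**Constraints and compression.** Our doubling dual weight is a phased version of the exponential Lyapunov method of Sinha and Vaze (2024). Bonuses built from subsampled data appear in Wang, Salakhutdinov and Yang (2020). The domination argument in Appendix E is in the spirit of smoothed analysis (Haghtalab, Roughgarden and Shetty, 2021).

## Appendix B. Parameterization and Covering Number

**Parameter sizes.** The definitions give

$$\beta_1=\Theta(dH\iota),\quad Kr_\star^2=\Theta(d^3H\iota^3),\quad \rho=\Theta(d^5H^2\iota^4),\quad W=\Theta(d^7H^2\iota^5),$$

as well as $n_e=O(d\iota)$ and $k_0=O(\sqrt{H\rho K})$. Hence the assumption of Theorem 1 implies

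$$\begin{gathered}\text{(a) }\beta_1r_\star\le1,\qquad \text{(b) }10H\rho\sqrt\iota\le\sqrt K,\qquad \text{(c) }64\eta H^2W\sqrt\rho\le1,\\ \text{(d) }\beta_1^2k_0\le K,\qquad \text{(e) }H^2n_eW+Hn_e\beta_0r_\star K\epsilon+dH^2\beta_1^2\iota\le\sqrt K.\end{gathered}\tag{2}$$

Condition (c) determines the burn-in, since its left side is $O(d^{10}H^{9/2}\iota^8/\sqrt K)$. By (a), the sets $U$ and $G$ are disjoint and $\epsilon\le1/50$.

**Widths.** Since $1\le\det\Lambda^k\le K^d$, each layer has at most $n_e$ epochs. Rounding changes a matrix by at most $1/(2K)$ in operator norm. Thus $\bar\Lambda$ is nondecreasing over epochs, and $\Lambda^t\preceq\bar\Lambda\preceq9\Lambda^t$ for an epoch starting at $t$.

Within that epoch, $\Lambda^k\preceq2\Lambda^t$ by Lemma 14. Therefore

$$\|x\|_{(\Lambda^k)^{-1}}\le r^k(x)\le5\|x\|_{(\Lambda^k)^{-1}}.\tag{3}$$

The width $r^k(x)$ is nonincreasing in $k$. The sets $G^k$ increase, change only at epoch starts, and are convex and symmetric. In particular, every test vector $x_i^k$ lies in $G^k\cup\{0\}$.

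**Function classes.** Let $\bar\Lambda\succeq I$ range over matrices whose entries are multiples of $1/(dK)$ of size at most $3K$. There are at most $(7dK^2)^{d^2}$ of them. Each determines $r,U,G$, and we also allow $G=\emptyset$.

Let scalars $\alpha,\alpha'$, vectors $w,w',v,v'$ and positive semidefinite matrices $M,M'$ have norm at most $C_*=25\beta^2K^2$. Write $\Psi_M(x)=10\sqrt{\iota(K+\|x\|_M^2)}$. Let $\mathcal Q$ consist of the functions

$$q=\alpha1_U+1_{U^c}\,x^\top w-\alpha'1_{(U\cup G)^c}\,r-1_G(\Psi_{M'}-\Psi_M).$$

Put $\operatorname{sm}q(s)=-\eta^{-1}\log\sum_ae^{-\eta q(s,a)}$ and $\pi_q(a|s)\propto e^{-\eta q(s,a)}$.

The class $\mathcal H$ consists of the following state functions, clipped to $[-1,1]$:

- (H1) $V/(2H)$ and $(V/(2H))^2$, where $V=\operatorname{sm}q'-\operatorname{sm}q$ and $q,q'\in\mathcal Q$.
- (H2) $H^{-1}\sum_a\pi_q(a|s)\operatorname{clip}_{[0,H]}(x^\top w)$, where $q\in\mathcal Q$ and $x=\phi(s,a)$.
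- (H3) $(K\epsilon)^{-1}\max_a1_G(x)[x^\top w-\Psi_M(x)]_+$, where $x=\phi(s,a)$.

The class $\mathcal U$ consists of the following functions on the unit ball, clipped to $[-\rho,\rho]$:

$$1_G(x)\,v^\top x,\qquad \frac{1_G(x)(v^\top x)(v'^\top x)}{H+[x^\top w-(x^\top w')^2]_+}.$$

Once the grid matrices are fixed, each function has $O(d^2)$ real parameters. Soft-min, softmax, maxima and clipping are Lipschitz, and all denominators and square-root arguments are at least one. The dependence on the parameters is therefore $C_*^{O(1)}$-Lipschitz in the supremum norm. Both classes have nets of radius $1/(32K)$ and log-cardinality $O(d^2(\iota+\log C_0))$.

## Appendix C. Good Event

For a trajectory $j$ in a window, let $x_j$ be its layer-$h$ feature and let $\mathbb E_{(j)}$ be the conditional expectation just before that trajectory. Consider the inequalities

$$\|(\hat\mu_h^k-\mu_h)F\|_{\Lambda_h^k}\le\beta_0\qquad(F\in\mathcal H),\tag{4}$$

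$$\Big|\frac1W\sum_j\big(u(x_j)-\mathbb E_{(j)}u\big)\Big|\le\frac1{16\rho W}\sum_j\mathbb E_{(j)}u^2+\frac14\qquad(u\in\mathcal U),\tag{5}$$

$$\sum_{k\le K}\mathbb E_k\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}^2\le3d\iota.\tag{6}$$

Let $\mathcal E_k$ be the event that (4) and (5) hold for all layers and all episodes up to $k$. These events decrease, and $\mathcal E_k$ is determined before trajectory $k$.

**Lemma 10.** *With probability at least $1-3\delta'/5$, the event $\mathcal E_K$ holds and (6) holds for every $h$.*

*Proof.* Fix $F$ with $|F|\le1$, and let $\zeta_\tau=F(s_{h+1}^\tau)-P_hF(s_h^\tau,a_h^\tau)$. Then

$$\Lambda(\hat\mu-\mu)F=\sum_{\tau<k}\phi_h^\tau\zeta_\tau-\mu F,\qquad\|\mu F\|\le\sqrt d.$$

Apply Lemma 14 and a union bound over the net and the layers. Passing from the net to $\mathcal H$ changes the norm of the sum by at most one. The resulting bound is $O(d\sqrt{\iota+\log C_0})$, which is at most $\beta_0$ for large $C_0$. This proves (4) with failure probability $\delta'/5$.

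For fixed $u$ and $\lambda=1/(16\rho)$, the inequality $e^z\le1+z+z^2$, valid for $z\le1$, gives

$$\mathbb E_{(j)}e^{\pm\lambda(u-\mathbb E_{(j)}u)}\le e^{\lambda^2\mathbb E_{(j)}u^2}.$$

So, for a fixed block of $W$ trajectories, (5) holds with probability $1-2p$ when $1/4$ is replaced by $16\rho\log(1/p)/W$. There are at most $2K$ blocks by (2e). A union bound over blocks, layers and the net has failure probability $\delta'/5$ with $\log(1/p)\le\beta_0^2/128$. The replacement term is then at most $1/8$. Passing from the net to $\mathcal U$ costs less than another $1/8$.

Finally, $\mathbb E_ke^{-X}\le e^{-\mathbb E_kX/2}$ for $X\in[0,1]$. Thus, with probability $1-\delta'/(5H)$, the left side of (6) is at most twice its realized counterpart plus $2\log(5H/\delta')$. Lemma 14 completes the proof. ∎

**Lemma 11.** *On $\mathcal E_k$, each layer in episode $k$ satisfies*

$$|Q|,|V|\le2(H-h+1),\qquad\|\Delta\|_\Lambda\le2\beta,\qquad z^\top\Delta\le0.$$

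*Every $x\in G$ satisfies $|x^\top\Delta|\le\epsilon$ and $\|x\|_N^2\le\|x\|_{\Omega^{-1}}^2\le H\rho$. For $x=\phi(s,a)$:*

- *If $x\in U$, then $-4H\le e\le-1$.*
- *If $x\notin U\cup G$, then $-2\beta_1r\le e\le-\frac34\beta_1r$.*
- *If $x\in G$, then $e=x^\top\Delta-B$, $\ 0\le B\le1$, and $\mathbb V+H/2\le\sigma^2\le\mathbb V+2H$.*

*Proof.* For $x\in G$, (3) gives $\|x\|_{\Omega^{-1}}^2\le25\beta^2Kr_\star^2=H\rho$. Also $N\preceq\Omega^{-1}$. Hence $0\le B\le10\sqrt\iota H\rho/\sqrt K\le1$ by (2b).

We now use induction on $k$, and backward induction on $h$ within an episode. Let $L^k$ be the sum of the layer-$(h+1)$ functions $Q^j$ over the current epoch, up to episode $k$. The regions are fixed during the epoch and the bonuses $B$ telescope. The induction hypothesis gives $\|\hat w^j\|\le3H\sqrt d+2\beta\le3\beta$, and $\|M^k\|\le25\beta^2K^2$ always holds. Therefore $L^k$ and $L^k-Q_{h+1}^k$ lie in $\mathcal Q$.

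Since $V'=\operatorname{sm}L^k-\operatorname{sm}(L^k-Q_{h+1}^k)$ and $|V'|\le2H$, inequality (4) gives $\|\tilde w-w\|_\Lambda\le\beta$. For $h=H$ this is immediate, because $V'=0$. The vector $\hat w$ minimizes the inner product with $z$ over this ellipsoid around $\tilde w$. Hence $z^\top\Delta\le0$ and $\|\Delta\|_\Lambda\le2\beta$.

It follows that $|x^\top\Delta|\le2\beta r(x)$, which gives the claims on $e$ outside $U$. In particular, $-2\le e\le1$ there, so $|Q|\le2+2(H-h)$. On $U$, the claims follow from $Q=-2(H-h+1)$. The soft-min $V(s)$ lies between the extreme values of $Q(s,\cdot)$, which closes the induction.

For $x\in G$, (4) also gives $|x^\top(\hat\mu-\mu)V'^2|\le H\epsilon$ and $|x^\top(\hat\mu-\mu)V'|\le\epsilon/2$. Thus $|\sigma^2-H-\mathbb V|\le4H\epsilon\le H/2$. ∎

Define $\psi=\mathbb E_k[1_Gx]$, $\Sigma=\mathbb E_k[1_Gxx^\top/\sigma^2]$ and $\Gamma=\Sigma+\Omega$.

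**Lemma 12.** *On $\mathcal E_k$, for $k\ge k_0$ and all $v,v'\in\mathbb R^d$,*

$$|v^\top(\hat\Sigma-\Sigma)v'|\le\tfrac12\|v\|_\Gamma\|v'\|_\Omega,\qquad \Gamma\preceq2N^{-1},\qquad \|\hat\psi-\psi\|_{\Omega^{-1}}\le\tfrac12\sqrt H.$$

*Proof.* Because of the idle episodes, every policy in the window is separated from $\pi^k$ by at most $W$ updates and no reset. Each update changes a log action probability by at most $4\eta H$. The trajectory laws therefore have likelihood ratios in $[e^{-\kappa},e^\kappa]$, where $\kappa=4\eta H^2W\le1/(16\sqrt\rho)$ by (2c).

Suppose $u\in\mathcal U$ and $\mathbb E_ku^2\le\rho$. Then $\mathbb E_{(j)}u^2\le2\rho$ and $|\mathbb E_{(j)}u-\mathbb E_ku|\le2\kappa\sqrt\rho\le1/8$. By (5), $|\hat{\mathbb E}u-\mathbb E_ku|\le1/2$.

Take $\|v\|_\Gamma=\|v'\|_\Omega=1$ and $u=1_G(v^\top x)(v'^\top x)/\sigma^2$. On $G$, both linear factors have size at most $\sqrt{H\rho}$. So $|u|\le\rho$ and $\mathbb E_ku^2\le\rho\|v\|_\Sigma^2\le\rho$. This proves the first claim, and its case $v'=v$ gives the second.

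For the third claim, take $u=1_Gv^\top x$ with $\|v\|_\Omega=H^{-1/2}$, so that $u^2\le\rho$. ∎

## Appendix D. Deferred Proofs for Section 5 and Theorem 1

### D.1 Proof of Lemma 3

Fix a layer and work on $\mathcal E_k$. Let $x\in G$ and $v=Nx$. Lemma 12 gives $\|v\|_\Gamma\le\sqrt2\|x\|_N$, and Lemma 11 gives

$$\|\Delta\|_\Omega\le\frac{2}{5\sqrt k}.\tag{7}$$

Given $\phi_h^k\in G$, the TD error $D$ has mean $\phi_h^{k\top}\Delta$ and second moment at most $\mathbb V+\epsilon^2\le\sigma^2$. Also $|D|\le5H$. Consequently,

$$\mathbb E_k[x^\top\xi]=v^\top\Sigma\Delta,\qquad \mathbb E_k(x^\top\xi)^2\le\|v\|_\Sigma^2\le2\|x\|_N^2,\qquad |x^\top\xi|\le5H\rho.$$

Since $x=(\hat\Sigma+\Omega)v$, the bias satisfies

$$\big|x^\top\Delta-\mathbb E_k[x^\top\xi]\big|=\big|v^\top(\hat\Sigma-\Sigma+\Omega)\Delta\big|\le\tfrac32\|v\|_\Gamma\|\Delta\|_\Omega\le\frac{\|x\|_N}{\sqrt k}.$$

For $\lambda\le\sqrt{\iota/K}$, (2b) gives $\lambda|x^\top\xi|\le1$. Using $e^z\le1+z+z^2$ and $\lambda\|x\|_N/\sqrt k\le\lambda^2\|x\|_N^2+1/(4k)$, we obtain

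$$\mathbb E_ke^{\pm\lambda x^\top\xi}\le1\pm\lambda x^\top\Delta+3\lambda^2\|x\|_N^2+\frac1{4k}.\tag{8}$$

This also holds for $x=0$, and hence for every test vector. Define

$$S_k=\sum_i\exp\Big(\lambda_i\sum_{j\le k}x_i^{j\top}\xi^j-3\lambda_i^2\omega_i^k\Big),\qquad S_k'=\sum_i\exp\Big(\lambda_i\sum_{j\le k}x_i^{j\top}(\Delta^j-\xi^j)-3\lambda_i^2\omega_i^k\Big).$$

By (8) with the plus sign and $z^\top\Delta\le0$,

$$\mathbb E_kS_k\le\sum_ip_i\Big(1+3\lambda_i^2\|x_i^k\|_N^2+\frac1{4k}\Big)+z^\top\Delta\le e^{1/(4k)}S_{k-1}.$$

By (8) with the minus sign and $1+z\le e^z$, we also have $\mathbb E_kS_k'\le e^{1/(4k)}S_{k-1}'$. After multiplication by $1_{\mathcal E_k}\exp(-\sum_{j\le k}1/(4j))$, both processes are therefore nonnegative supermartingales.

Each starts at the number of tests, which is at most $6K^3|\mathcal A|$. By Ville's inequality, the probability that $\mathcal E_K$ holds and $\max_nS_n>e^\iota$ is at most

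$$6K^3|\mathcal A|(eK)^{1/4}e^{-\iota}\le\delta'/(5H).$$

The same holds for $S'$. Take a union bound over layers and combine it with Lemma 10. With probability at least $1-\delta'$, every exponent in $S_n$ and $S_n'$ is at most $\iota$. Adding the two exponents of test $i$ gives

$$\sum_{k\le n}x_i^{k\top}\Delta^k\le6\lambda_i\omega_i^n+2\iota/\lambda_i.$$

Since $\omega_i^n\le KH\rho\le K^{3/2}$, the same sequence is also paired with a rate in $[\lambda_*/2,\lambda_*]$, where $\lambda_*=\sqrt{\iota/(K+\omega_i^n)}$. That rate gives the claim. ∎

### D.2 Proof of Lemma 4

At each state, $\sum_a\pi_h^k(a|s)e^{-\eta(Q-V)}=1$ and $\eta|Q-V|\le1/2$. Since $1-z\le e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$0\le\mathbb E_k[Q-V\mid s_h]\le\eta\,\mathbb E_k[(Q-V)^2\mid s_h].\tag{9}$$

Expanding squares gives

$$\mathbb E_k[V'^2-V^2]=\mathbb E_k\big[\mathbb V+\big((P_hV')^2-Q^2\big)+(Q-V)^2+2V(Q-V)\big].$$

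Here $|(P_hV')^2-Q^2|\le4H(1+|e|)$. By (9) and $\eta\le1/(8H)$, we have $\mathbb E_k[2V(Q-V)]\ge-\frac12\mathbb E_k(Q-V)^2$. The left sides sum over $h$ to $-V_1^k(s_1)^2\le0$. Therefore

$$\sum_h\mathbb E_k[\mathbb V+(Q-V)^2]\le8H\sum_h\mathbb E_k[1+|e|]\le24H^2+32H^2\sum_h\mathbb E_k1_U.$$

By (3), (6) and $1_U\le\beta_1^2r^2$, each layer satisfies

$$\sum_k\mathbb E_kr^2\le75d\iota,\qquad\sum_k\mathbb E_k1_U\le75d\iota\beta_1^2.\tag{10}$$

This proves the variance bound. With (9), it also gives $\sum_{k,h}\mathbb E_k[Q-V]=O(\eta H^2K+dH^2\beta_1^2\iota)$.

Over an initial segment of an epoch with cumulative $Q$-function $L$, for every $(s,a)$,

$$\sum_kV^k(s)=\operatorname{sm}L(s)-\operatorname{sm}0(s)\le L(s,a)+\eta^{-1}\log|\mathcal A|.$$

Hence $\sum_{k,h}\mathbb E_\pi[V-Q]\le Hn_e\iota/\eta$. Substituting $\eta$ and using $n_e=O(d\beta_1^2)$ bounds (I). ∎

### D.3 Proof of Lemma 5

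Fix $n$. Let $t_h(x)$ be the first $k\le n$ with $x\in G_h^k$, or $n+1$ if there is none. Define

$$X_h(x)=\sum_{k=t_h(x)}^nx^\top\Delta_h^k,\qquad J_h(s)=\max_a\big[X_h(\phi(s,a))-\Psi_h^n(\phi(s,a))\big]_+.$$

**Step 1: a pointwise bound.** We claim that, for $x=\phi(s,a)$ and $t=t_h(x)$,

$$\sum_{k\le n}e_h^k(x)\le J_h(s)+10\sqrt{K\iota}-\epsilon[t-k_0]_+.\tag{11}$$

Put $\alpha_k=\min\{1,\beta_1r^k(x)\}$ and $A=\sum_{k<t}\alpha_k$. The sequence $\alpha_k$ is nonincreasing. By Lemma 11,

$$\sum_{k\le n}e^k(x)\le-\tfrac34A+X_h(x)-\Psi^n(x)+\Psi^{t-1}(x).$$

For $k_0\le k<t$, we have $\alpha_k\ge\beta_1r_\star\ge4\epsilon$. Thus $A/4\ge\epsilon[t-k_0]_+$, and it remains to prove

$$X_h(x)-\Psi^n(x)+\Psi^{t-1}(x)\le J_h(s)+10\sqrt{K\iota}+A/2.$$

If $t=n+1$, the left side is zero. If $t\le n$ and $x\in U^{k_0}$, then $A\ge k_0\ge2K\epsilon$, while the left side is at most $X_h(x)\le K\epsilon$.

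In the remaining case, $\alpha_k=\beta_1r^k(x)$ for all $k\ge k_0$. Monotonicity gives $k\alpha_k\le A$ for $k<t$, so

$$\|x\|_{M^{t-1}}^2\le25\beta^2\sum_{k=k_0}^{t-1}k\,r^k(x)^2\le25(\beta/\beta_1)^2A^2.$$

Since $\beta_1=100\beta\sqrt\iota$, this gives $\Psi^{t-1}(x)\le10\sqrt{K\iota}+A/2$. Also $X_h(x)-\Psi^n(x)\le J_h(s)$, which proves (11).

**Step 2: transfer to unvisited states.** We claim that, for $h<H$,

$$P_hJ_{h+1}(s,a)\le\epsilon[t-k_0]_++n_e\beta_0r_\star K\epsilon.\tag{12}$$

Every summand of $X_{h+1}$ is at most $\epsilon$ and has index at least $k_0$. This proves (12) when $t=n+1$.

Suppose $t\le n$. Let $\mathcal T$ contain $t$ and the epoch starts of layer $h+1$ in $(t,n]$, so that $|\mathcal T|\le n_e$. For $j\in\mathcal T$, writing $x'=\phi(s',a')$, define

$$F_j(s')=\max_{a'}1\{x'\in G_{h+1}^j\}\Big[x'^\top\sum_{k=j}^n\Delta_{h+1}^k-\Psi_{h+1}^n(x')\Big]_+.$$

If $t_{h+1}(x')=n+1$, then $X_{h+1}(x')=0$. Otherwise, split that sum at $j=\max\{t,t_{h+1}(x')\}\in\mathcal T$. The earlier part is at most $\epsilon(t-k_0)$. Hence

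$$J_{h+1}\le\epsilon(t-k_0)+\sum_{j\in\mathcal T}F_j.$$

Lemma 3, applied to the state tests of layer $h+1$, gives $F_j(s_{h+1}^\tau)=0$ for all $\tau<t$. Therefore $\hat\mu_h^tF_j=0$.

Moreover, $0\le F_j\le K\epsilon$, so $F_j/(K\epsilon)$ belongs to $\mathcal H$ by (H3). Since $x\in G_h^t$, inequalities (3) and (4) give

$$P_hF_j(s,a)=x^\top(\mu_h-\hat\mu_h^t)F_j\le r_\star\beta_0K\epsilon.$$

This proves (12).

**Step 3: summation.** The state $s_1$ is visited in episode $1<k_0$, so Lemma 3 gives $J_1(s_1)=0$. Take $\mathbb E_\pi$ in (11), sum over $h$, and apply (12). The term $\epsilon[t_h-k_0]_+$ in (12) cancels against its negative in (11). By (2e),

$$\text{(II)}\le10H\sqrt{K\iota}+Hn_e\beta_0r_\star K\epsilon\le11H\sqrt{K\iota}.\qquad\blacksquare$$

### D.4 Proof of Lemma 6

Fix $h$ and put $T_h=\sum_{k\le n}\mathbb E_k[1_G\sigma^2]$. Lemmas 4 and 11, with (2e), give $\sum_hT_h=O(H^2K)$. By Lemma 11,

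$$\sum_{k\le n}\mathbb E_k[-e]\le\sum_{k\le n}\Big(4H\,\mathbb E_k1_U+2\beta_1\mathbb E_k[1_{G^c}r]-\psi^\top\Delta+\mathbb E_k[1_GB]\Big).$$

We bound the four sums in turn.

**First sum.** By (10), it is $O(dH\beta_1^2\iota)$.

**Second sum.** Use Cauchy–Schwarz for $k<k_0$, and $1_{G^c}r\le r^2/r_\star$ for $k\ge k_0$. By (10) and (2d), the sum is

$$O\big(\beta_1\sqrt{k_0d\iota}+\beta_1d\iota/r_\star\big)=O(\sqrt{dHK\iota}).$$

**Third sum.** Cauchy–Schwarz gives $(v^\top\psi)^2\le\mathbb E_k[1_G\sigma^2]\|v\|_\Sigma^2$. Taking $v=N\psi$ and using Lemma 12 yields $\|\psi\|_N^2\le2\mathbb E_k[1_G\sigma^2]$. Hence $\|\hat\psi\|_N^2\le4\mathbb E_k[1_G\sigma^2]+H/2$.

By Lemma 12 and (7), $|(\hat\psi-\psi)^\top\Delta|\le\sqrt{H/k}/5$. The on-policy test in Lemma 3 now gives

$$-\sum_{k\le n}\psi^\top\Delta\le10\sqrt{\iota(K+4T_h+HK/2)}+\sqrt{HK}.$$

**Fourth sum.** Put $\bar M^k=KI+M^k$. For $0<\|x\|\le1$,

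$$B(x)\le10\sqrt\iota\,\frac{x^\top Nx}{\|x\|_{\bar M^k}}\le10\sqrt\iota\,\|Nx\|_{(\bar M^k)^{-1}},$$

where the last step is Cauchy–Schwarz. Since $N\Sigma N\preceq2N$,

$$\mathbb E_k[1_GB^2/\sigma^2]\le100\iota\operatorname{tr}\big((\bar M^k)^{-1}N\Sigma N\big)\le200\iota\operatorname{tr}\big((\bar M^k)^{-1}N\big).$$

By concavity of $\log\det$, the last trace is at most $\log\det\bar M^k-\log\det\bar M^{k-1}$. These differences sum to at most $d\log(1+25\beta^2K)=O(d\log K)$. Another application of Cauchy–Schwarz gives

$$\sum_{k\le n}\mathbb E_k[1_GB]=O\big(\sqrt{T_h\,d\iota\log K}\big).$$

Finally, sum the four bounds over $h$. Using (2e) and $\sum_h\sqrt{T_h}=O(\sqrt{H^3K})$ proves the lemma. ∎

### D.5 Proofs of Proposition 7 and Lemma 8

*Proof of Proposition 7.* There are at most $Hn_eW$ idle episodes. By (2e), they cost at most $\sqrt K$ in total. For numbered episodes, insert Lemmas 4–6 into (1), and use (2e) and $n_e=O(d\log K)$. ∎

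*Proof of Lemma 8.* Write $\bar c_k=V_{g^k}^{\pi^k}-b$, the conditional mean of $c_k$. Both $y_k$ and $I_k$ are determined by $g^k$ and the earlier episodes. The losses given to the primal learner are therefore admissible.

Condition on the start of each phase and take a union bound over at most $K$ phases. With probability at least $1-\delta/2$, every primal learner satisfies its guarantee.

By Azuma–Hoeffding, with probability at least $1-\delta/2$, the sums of $c_k-\bar c_k$, $y_k(c_k-\bar c_k)$ and $I_k(c_k-\bar c_k)$ over every interval have size at most $H\sqrt{K\iota}\le R$. We work on the intersection of these events.

Let $Z_j$ be the final accumulator of phase $j$. With gains in $[-H,H]$, Hedge has regret at most $(1+\log3)H\sqrt K\le R$. Summing within the phase,

$$Z_j\ge\max\Big\{0,\sum_kc_k,\sum_kI_kc_k\Big\}-R.$$

The stopping rule gives $Z_j\le7R+H\le8R$. Hence $\sum_k\bar c_k\le10R$ and $\sum_kI_k\bar c_k\le10R$.

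Let $\operatorname{Reg}_j$ be the regret in phase $j$ against $\pi^\star$. The primal guarantee and the feasibility of $\pi^\star$ give

$$\operatorname{Reg}_j+2^j\sum_ky_k\bar c_k\le(1+2^j)R,\qquad\text{so}\qquad\operatorname{Reg}_j\le2^j(3R-Z_j).$$

Every phase before the last has $Z_j\ge7R$, and thus $\operatorname{Reg}_j\le-4R2^j$. The last phase $m$ has $Z_m\ge-R$, and thus $\operatorname{Reg}_m\le4R2^m$. Therefore

$$\operatorname{Regret}(K)\le4R2^m-4R(2^m-1)=4R.$$

Finally, $\operatorname{Reg}_j\ge-HK$ forces $2^j\le K/4$ for $j<m$. This bounds the number of phases. ∎

### D.6 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Proposition 7 and Lemma 8 give $\operatorname{Regret}(K)\le4R$ and $\operatorname{Violation}(K)\le10R\log_2(2K)$. ∎

*Proof of Corollary 2.* For the first part, run Algorithm 1 if the assumption of Theorem 1 holds, and Algorithm 2 otherwise. In the latter case, Theorem 9 applies and $dH^2\sqrt K=\widetilde O(d^{11}H^{13/2})$.

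For the second part, keep at each state a set of actions whose features form a maximal $1/K$-separated subset of $\{\phi(s,a)\}_a$. A volume bound leaves at most $(3K)^d$ actions. Duplicating actions makes their number the same at all states. In the reduced problem, $\iota=O(d\log(2dHK/\delta))$.

For an admissible loss and any policy $\pi$, the true $Q$-function of $\pi$ is linear in $\phi$, with coefficient norm at most $H\sqrt d$. Replace each action of $\pi$ by a nearest retained action. By the telescoping identity preceding (1), applied to the true value functions of $\pi$, its value changes by at most $H^2\sqrt d/K$.

Proposition 7 thus holds against all original policies after adding $H^2\sqrt d$, which is absorbed in $R$. Lemma 8 completes the proof. ∎

## Appendix E. Deferred Algorithm and Proofs for Section 6

**Algorithm 2.** Modify Algorithm 1 by setting

$$k_0=\infty,\qquad W=0,\qquad\beta_0=C_0\sqrt{d\iota},\qquad R=C_2\big(dH^2\sqrt K\,\iota^{3/2}+d^2H^4\iota^3\big),$$

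with $\beta,\beta_1$ defined from the new $\beta_0$. Then $G=\emptyset$. Omit steps 4, 5 and 7, and take $\hat w=\tilde w$.

At an epoch start $t$, apply Lemma 15 to $(\phi_h^\tau)_{\tau<t}$. Increase each nonzero weight $\gamma_\tau$ until $\gamma_\tau\|\phi_h^\tau\|^2$ is a multiple of $1/(4d)$, discarding zero features. Set

$$\bar\Lambda_h=I+\sum_\tau\gamma_\tau\phi_h^\tau\phi_h^{\tau\top}.$$

Rounding adds at most $I$. Thus $\Lambda_h^t\preceq\bar\Lambda_h\preceq9\Lambda_h^t$, and (3) still holds.

**Lemma 13.** *For the primal learner of Algorithm 2, with probability at least $1-\delta'/2$, inequality (4) holds for all $k\le K$, all $h<H$, and all functions of types (H1) and (H2) built from the current $\bar\Lambda_{h+1}$ with $G=\emptyset$.*

*Proof.* Fix $h$. The normalization assumptions give

$$P_h(s'|s,a)\le\|\mu_h(s')\|_1,\qquad\sum_{s'}\|\mu_h(s')\|_1\le d.$$

Hence a fixed distribution $\nu$ satisfies $P_h(\cdot|s,a)\le d\nu$ for all $(s,a)$.

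Fix $\mathcal I\subseteq[K]$ with $|\mathcal I|\le4d$. Let $\mathbb P_{\mathcal I}$ be the law of the interaction in which the states $(s_{h+1}^\tau)_{\tau\in\mathcal I}$ are instead drawn independently from $\nu$ in advance. Extend the adversary's strategy arbitrarily to any newly possible histories. Comparing the probabilities of histories gives $\mathbb P\le d^{4d}\mathbb P_{\mathcal I}$.

Under $\mathbb P_{\mathcal I}$, condition on these states. A matrix $\bar\Lambda_{h+1}$ supported on $\mathcal I$ is then specified by at most $4d$ actions and rounded weights. Since $\gamma_\tau\|\phi_{h+1}^\tau\|^2\le9K$, there are at most $(40dK|\mathcal A|)^{4d}$ choices.

With $G=\emptyset$, the functions in (H1) and (H2) have only $O(d)$ further parameters. Their union over all these matrices is now a fixed class. It has a net of radius $1/(32K)$ and log-cardinality $O(d(\iota+\log C_0))$.

Repeat the first part of the proof of Lemma 10 with the noises $\zeta_\tau1\{\tau\notin\mathcal I\}$, which remain conditionally centered. The omitted terms satisfy

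$$\Big\|\sum_{\tau\in\mathcal I,\ \tau<k}\phi_h^\tau\zeta_\tau\Big\|_{(\Lambda_h^k)^{-1}}\le\Big(\sum_{\tau\in\mathcal I}\zeta_\tau^2\Big)^{1/2}\le4\sqrt d.$$

For large $C_0$, inequality (4) therefore fails on this class with $\mathbb P_{\mathcal I}$-probability at most $\delta'(2dK)^{-4d}/(2H)$. Multiply by $d^{4d}$, then sum over the at most $(2K)^{4d}$ sets $\mathcal I$ and over $h$. ∎

*Proof of Theorem 9.* We first check Proposition 7 for Algorithm 2. With probability at least $1-\delta'$, Lemma 13 and (6) hold. When $G=\emptyset$, the proofs of Lemmas 11 and 4 use neither (2) nor (5), so they apply unchanged.

All residuals are now nonpositive, so $\text{(II)}\le0$. By Lemma 11 and (10),

$$\text{(III)}\le\sum_{k,h}\mathbb E_k[4H1_U+2\beta_1r]=O\big(dH^2\beta_1^2\iota+H\beta_1\sqrt{dK\iota}\big).$$

Since $\beta_1=O(H\sqrt d\,\iota)$, relation (1) proves Proposition 7 with the new $R$. Lemma 8 then gives the regret bound.

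For either algorithm, work on the event of Lemma 8, including the good event of every phase. The function $\tilde V_{h+1}/H$ is of type (H2). Clipping to $[0,H]$ cannot increase the distance to the true $Q$-function. Backward induction with (4) gives, in each numbered episode,

$$\varepsilon_k:=\big|\tilde V_1(s_1)-V_{g^k}^{\pi^k}\big|\le H\beta_0\sum_h\mathbb E_k\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}.$$

By (6), these errors sum to $O(H^2\beta_0\sqrt{dK\iota})$ within a phase.

If $I_k=0$, then $\bar c_k\le\varepsilon_k$. If $I_k=1$, then $\bar c_k\ge-\varepsilon_k$. In both cases,

$$[\bar c_k]_+\le I_k\bar c_k+\varepsilon_k.$$

Each idle episode contributes at most $H$. Lemma 8 therefore yields

$$\operatorname{Violation_{Hard}}(K)=O\Big(\big(R+H^2n_eW+H^2\beta_0\sqrt{dK\iota}\big)\log(2K)\Big).$$

Substituting the parameters of each algorithm, and using (2e) for Algorithm 1, proves both statements. ∎

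## Appendix F. Auxiliary Lemmas

**Lemma 14** (Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 1 and Lemmas 11–12). *Let $\|\phi_\tau\|\le1$ and $\Lambda^k=I+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$.*

1. *Suppose $\phi_\tau$ is predictable and, given the past, $\zeta_\tau$ is centered and supported in an interval of length 2. With probability at least $1-p$, for all $k\le K$,*
$$\Big\|\sum_{\tau<k}\phi_\tau\zeta_\tau\Big\|_{(\Lambda^k)^{-1}}^2\le d\log K+2\log(1/p).$$
2. $\sum_{k\le K}\|\phi_k\|_{(\Lambda^k)^{-1}}^2\le2d\log(1+K)$.
3. *If $A\succeq A'\succ0$, then $A\preceq(\det A/\det A')A'$.*

**Lemma 15** (Batson, Spielman and Srivastava, 2012). *For any $v_1,\dots,v_n\in\mathbb R^d$, one can compute in deterministic polynomial time weights $\gamma_i\ge0$, at most $4d$ of them nonzero, such that*

$$\sum_iv_iv_i^\top\preceq\sum_i\gamma_iv_iv_i^\top\preceq9\sum_iv_iv_i^\top.$$
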